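# Hierarchical uncertainty principles for Kronecker product measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker products turn the restricted isometry property of their factors into a restricted isometry property for hierarchically sparse vectors. We ask whether restricted orthogonality, that is, an uncertainty principle, is inherited in the same way. Let $\theta_L$ be the largest correlation, under the $L$-th Kronecker power of a matrix, between an $(s,\dots,s)$-sparse and a $(t,\dots,t)$-sparse vector. If the two hierarchies run in opposite directions, this correlation is exactly $\theta_1^L$. We show that if they run in the same direction, it need not decay at all, even when $\theta_1<1$. For the Fourier matrix of size $n$, it stays bounded below as soon as $(s+1)(t+1)>9n$, although for prime $n$ one has $\theta_1<1$ up to $s+t=n$. The elementary condition $st<n$ for decay is thus optimal up to a constant. For general contractions we prove exponential decay once $\theta_1$ is below an inverse-logarithmic threshold, and we determine the optimal exponent.

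## I. Introduction

Recovery guarantees in compressed sensing commonly rest on two quantities introduced in Ref. [3]. The *restricted isometry* (RIP) constant measures how much a matrix distorts the length of a sparse vector. The *restricted orthogonality* constant measures how strongly the images of two sparse vectors can correlate. For a cross Gram matrix $E=B^*A$, the latter takes the form
$$\theta_1(E;s,t)=\max|\langle y,Ex\rangle|,$$
where $x$ and $y$ are $s$-sparse and $t$-sparse unit vectors, respectively. For unitary $E$, a bound $\theta_1<1$ is an uncertainty principle. This work studies what becomes of such a bound under Kronecker products.

### A. Hierarchical sparsity and Kronecker products

A vector of length $n^L$ is *$(s,\dots,s)$-sparse* if at most $s$ of its $n$ blocks are non-zero, at most $s$ sub-blocks of each block are non-zero, and so on through $L$ levels. Roth, Flinth, Kueng, Eisert and Wunder [1] showed that on such vectors the RIP bounds of the factors of a Kronecker product multiply. The resulting hierarchical RIP (HiRIP) guarantees efficient recovery [2].

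Suppose now that two groups of users transmit hierarchically sparse messages, using the codebooks $A^{\otimes L}$ and $B^{\otimes L}$. Their worst-case interference is
$$\theta_L(E;s,t)=\max|\langle y,E^{\otimes L}x\rangle|,$$
where $x$ and $y$ are $(s,\dots,s)$-sparse and $(t,\dots,t)$-sparse unit vectors. Cross terms of this form also arise in certifying the HiRIP of a sum of Kronecker products, as proposed in Ref. [1, Sec. III].

When $y$ is unconstrained, the argument of Ref. [1] gives $\theta_L=\theta_1^L$. The same identity holds if all supports are Cartesian products. This suggests our question:

*Is restricted orthogonality multiplicative on hierarchically sparse vectors? If not, does $\theta_1<1$ at least force $\theta_L\to0$ for unitary $E$?*

To our knowledge this has not been considered. The closest result is Theorem 3.2 of Ref. [4], where a two-level cross term is bounded with a loss of $\sqrt s$. Such a loss at every level would give decay only for $\theta_1<s^{-1/2}$.

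### B. Uncertainty principles

Hierarchical supports are discrete fractals, so exponential decay of $\theta_L$ is a *fractal uncertainty principle* in the sense of Bourgain and Dyatlov [5]. For the Fourier transform on $\mathbb Z_{n^L}$, Dyatlov and Jin [6] derived such a principle for Cantor sets from submultiplicativity. Badalucco and Franchi [7] extended their argument to $p$-adically porous sets. Demeter [8] gave a counterexample for the Walsh transform, where a function and its transform can both be exactly localised.

Those transforms reverse the order of the digits, and a Kronecker power does not. This changes the answer. Let $F_n$ be the unitary Fourier matrix. Counting entries as in Ref. [9] gives
$$\theta_L(F_n;s,t)\le (st/n)^{L/2}.\tag{1}$$
For prime $n$, Tao's uncertainty principle [10] states that $|\operatorname{supp}v|+|\operatorname{supp}F_nv|\ge n+1$ for all $v\neq0$. Hence $\theta_1<1$ whenever $s+t\le n$, and one might expect decay in this whole range. We prove instead that
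$$\inf_L\theta_L(F_n;s,t)>0\quad\text{whenever}\quad(s+1)(t+1)>9n .$$
So the fractal uncertainty principle can fail although exact localisation is impossible at every depth.

In the positive direction, we show that every contraction obeys
$$\theta_L\le\big(\sqrt2\,\theta_1^{\,\eta}\big)^L,\qquad \eta=\frac{\log\theta_1^{-2}}{\log\theta_1^{-2}+\log\min(s,t)},$$
and that the exponent $\eta$ is optimal, already for real orthogonal matrices.

Section II treats the Fourier matrix. Section III proves the general bound and its optimality.

## II. Main Results

We write $[n]=\{0,\dots,n-1\}$, $e_a$ for standard basis vectors, and $P_X$ for the projection onto the coordinates in $X$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Logarithms are natural, and $C,c>0$ are absolute constants.

**Definition 1** (Hierarchical restricted orthogonality). A set of words $X\subseteq[n]^L$ is an *$s$-tree* if every prefix of length less than $L$ is continued in $X$ by at most $s$ different letters. For $E\in\mathbb C^{m\times n}$, let
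$$\theta_L(E;s,t)=\max\|P_YE^{\otimes L}P_X\|,$$
where $X\subseteq[n]^L$ is an $s$-tree and $Y\subseteq[m]^L$ is a $t$-tree. Define $\theta_L^{\rm rev}$ in the same way, with $Y$ a $t$-tree when its words are read backwards.

The $s$-trees are exactly the supports of $(s,\dots,s)$-sparse vectors. Products of trees are trees, and deleting the last letter of every word in a tree leaves a tree. Hence
$$\theta_{K+L}\ge\theta_K\theta_L,\qquad\text{and}\qquad\theta_{L+1}\le\theta_L\ \text{ if }\|E\|\le1.\tag{2}$$

For comparison we first record the reversed case. It follows from the flipping argument of Ref. [1], which is also the mechanism in Refs. [6], [7].

**Proposition 1.** *Every matrix satisfies $\theta_L^{\rm rev}=\theta_1^L$.*

*Proof.* Product vectors give the lower bound. For the upper bound, let $x$ be $(s,\dots,s)$-sparse with blocks $x_i$, and put $B=E^{\otimes(L-1)}$. For each row index $v$ of $B$, the vector $z_v=((Bx_i)_v)_{i\in[n]}$ is $s$-sparse, and
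$$(E^{\otimes L}x)_{(k,v)}=(Ez_v)_k.\tag{3}$$
Deleting the first letters from a reversed $t$-tree $Y$ leaves a reversed $t$-tree $Y'$, and each $v\in Y'$ comes from at most $t$ words. Thus
$$\|P_YE^{\otimes L}x\|^2\le\theta_1^2\sum_{v\in Y'}\|z_v\|^2=\theta_1^2\sum_i\|P_{Y'}Bx_i\|^2,$$
and induction finishes the proof. ∎

With both hierarchies in the same order, we have the following.

**Theorem 2** (Main result). *Let $n\ge2$ and $1\le s,t\le n$, and suppose that*
$$\kappa:=\frac{(s+1)(t+1)}{9n}>1 .$$
*Then $\inf_L\theta_L(F_n;s,t)>0$. Moreover, for every $L$,*
$$\theta_L(F_n;s,t)^2\ge1-C\mathrm e^{-c\kappa}\log^2n.\tag{4}$$

In particular, if $st$ is a large multiple of $n\log\log n$, then $\theta_L=1-o(1)$ as $n\to\infty$, uniformly in $L$.

The idea is to let the upper levels carry an encoded register, whose position can be read from the signal index and whose frequency can be read from the measurement index. This register tells the next levels where their supports lie, on both sides at once. We then show that a larger register can be encoded into the result, so the process sustains itself.

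Several ingredients are borrowed from quantum information. We use random Calderbank–Shor–Steane codes [11], and we treat the spectrum of a window as decodable noise, as in Regev's reduction [12]. Making two constraints commute with an auxiliary register, which is later regenerated, is the idea of the entanglement-assisted and catalytic codes of Brun, Devetak and Hsieh [13]. No result from these works is assumed.

Fix a prime $p$ and $1\le s,t\le p$, and define $\kappa$ with $n=p$. Let $\omega=\mathrm e^{2\pi\mathrm i/p}$, and let $\mathcal H_k$ be the space of functions $\mathbb F_p^k\to\mathbb C$. On each $\mathcal H_k$ we write $F$ for $F_p^{\otimes k}$ and define shifts and modulations:
$$(Fv)(\xi)=p^{-k/2}\sum_z\omega^{\xi\cdot z}v(z),\qquad (T_uv)(z)=v(z-u),\qquad(M_\zeta v)(z)=\omega^{-\zeta\cdot z}v(z).$$
Then $FM_\zeta=T_\zeta F$ and $FT_u=M_{-u}F$. The operators $M_\zeta T_u$ form an orthonormal basis for the inner product $p^{-k}\operatorname{Tr}(A^*B)$. Averaging the conjugates of an operator $A$ by all of them gives $p^{-k}\operatorname{Tr}(A)\,\mathrm{Id}$.

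**Definition 2** (Encoding). An *$(\ell,k)$-encoding of quality $\lambda>0$* is a random pair of matrices $V,W:\mathcal H_k\to\mathcal H_\ell$, each with at most one non-zero entry per row, such that
$$\mathbb E\,V^*V=\mathbb E\,W^*W=\mathrm{Id},\qquad\mathbb E\,W^*FV=\lambda F .$$
Write $\operatorname{supp}V$ for the set of non-zero rows. The encoding is *hierarchical* if $\operatorname{supp}V$ is always an $s$-tree and $\operatorname{supp}W$ is always a $t$-tree.

A hierarchical $(L,k)$-encoding bounds $\theta_L$ from below. Indeed, for a unit vector $v$, the Cauchy–Schwarz inequality gives
$$\lambda=\mathbb E\langle WFv,FVv\rangle\le\theta_L\,\mathbb E\big[\|WFv\|\,\|Vv\|\big]\le\theta_L.\tag{5}$$
Tensoring $V$ and $W$ with an identity preserves the quality. If $(V,W)$ and $(V',W')$ are independent encodings of matching sizes, then $(VV',WW')$ is an encoding, and the qualities multiply.

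The first lemma produces encodings with prescribed supports.

**Lemma 3.** *Let $f,g\in\mathcal H_\ell$ be unit vectors, $Q_0\subseteq\mathbb F_p^\ell$ and $k\ge1$. Suppose that*
$$\|P_{Q_0^c}Ff\|^2\le\tau,\qquad\|P_{Q_0}Ff\|_1\,\|Fg\|_1\le\varepsilon\,p^{(\ell-k-1)/2},$$
*where $\tau+2\varepsilon<1$. Then there is an $(\ell,k)$-encoding with $\lambda^2\ge1-\tau-2\varepsilon$ and*
$$\operatorname{supp}V\subseteq\operatorname{supp}f,\qquad\operatorname{supp}W\subseteq\operatorname{supp}g+Q_0 .$$

*Proof.* Put $\alpha=Ff$ and $\beta=F^*g$. Set $A=\|P_{Q_0}\alpha\|_1^2$ and $B=\|\beta\|_1^2=\|Fg\|_1^2$. Both exceed $\varepsilon$, because $A\ge1-\tau$ and $B\ge1$. Let $r_1$ be the least integer with $Ap^{-r_1}\le\varepsilon$, and let $r_2=\ell-k-r_1$. Since $p^{r_1}<pA/\varepsilon$, the hypothesis gives $Bp^{-r_2}\le\varepsilon$. In particular $r_1,r_2\ge1$.

*Choice of coordinates.* Draw $G\in\mathrm{GL}_\ell(\mathbb F_p)$ uniformly. Split positions $z$ and frequencies $\xi$ as
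$$Gz=(z_0,z_1,z_2),\qquad G^{-T}\xi=(\xi_0,\xi_1,\xi_2),$$
with parts of lengths $k,r_1,r_2$. Since $\xi\cdot z=\sum_i\xi_i\cdot z_i$, the transform is $F\otimes F\otimes F$ in these coordinates.

Let $Q$ consist of those frequencies $\zeta\in Q_0$ for which no other $\zeta'\in Q_0$ has both $|\alpha(\zeta')|\ge|\alpha(\zeta)|$ and $\zeta'_1=\zeta_1$. Then $\zeta\mapsto\zeta_1$ is injective on $Q$. Two distinct frequencies satisfy $\zeta_1=\zeta_1'$ with probability at most $p^{-r_1}$, so
$$\mathbb E\|P_{Q_0\setminus Q}\,\alpha\|^2\le p^{-r_1}\sum_{\zeta,\zeta'\in Q_0}|\alpha(\zeta)|\,|\alpha(\zeta')|\le\varepsilon .$$
In the same way, $\beta$ defines a set $R$ of positions on which $u\mapsto u_2$ is injective, with $\mathbb E\|P_{R^c}\beta\|^2\le Bp^{-r_2}\le\varepsilon$. Fix a $G$ for which the two losses sum to at most $2\varepsilon$. Then
$$\lambda:=\|P_Q\alpha\|\,\|P_R\beta\|\quad\text{satisfies}\quad\lambda^2\ge1-\tau-2\varepsilon .$$

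*The encoding.* In the new coordinates, define the random isometry
$$Jv=(M_{b'}T_{a'}v)\otimes F^*e_{c_1}\otimes e_{c_2},$$
where $a',b'\in\mathbb F_p^k$ and $c_i\in\mathbb F_p^{r_i}$ are independent and uniform. For an operator $S$ on $\mathcal H_\ell$, averaging $J^*SJ$ over $c_1,c_2$ takes a normalised partial trace of $S$. Averaging over $a',b'$ then gives
$$\mathbb E\,J^*SJ=p^{-\ell}\operatorname{Tr}(S)\,\mathrm{Id}.\tag{6}$$
Consider the filters
$$\Phi=\sum_\zeta\alpha(\zeta)M_\zeta=p^{\ell/2}\operatorname{diag}(f),\qquad\Gamma=\sum_u\beta(u)T_u=p^{\ell/2}F^*\operatorname{diag}(g)F .$$
Let $\Phi_Q$ and $\Gamma_R$ be these sums restricted to $Q$ and $R$, and set
$$V=\frac{\Phi\,\Gamma_RJ}{\|P_R\beta\|},\qquad W=\frac{F\,\Phi_Q\Gamma JF^*}{\|P_Q\alpha\|}.$$
In the orthonormal basis $M_\zeta T_u$, the operators $\Phi\Gamma_R$ and $\Phi_Q\Gamma$ have the coefficients $\alpha(\zeta)\beta(u)$, restricted to $u\in R$ and to $\zeta\in Q$, respectively. Their norms are therefore $\|P_R\beta\|$ and $\|P_Q\alpha\|$, and their inner product is $\lambda^2$. By (6), the three identities of Definition 2 hold.

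*Rows and supports.* The vector $Je_a$ is supported on $\{z_0=a+a',\ z_2=c_2\}$. Hence $V_{z,a}\ne0$ requires $f(z)\ne0$ and some $u\in R$ with
$$z_2-u_2=c_2,\qquad z_0-u_0=a+a'.$$
Given $z$, the first equation determines $u$, and the second then determines $a$.

Next, $W$ is a multiple of $\sum_{\zeta\in Q}\alpha(\zeta)T_\zeta\operatorname{diag}(g)FJF^*$, and $FJF^*e_b$ is supported on $\{\xi_0=b+b',\ \xi_1=c_1\}$. Hence $W_{\xi,b}\neq0$ requires some $\zeta\in Q$ with
$$g(\xi-\zeta)\ne0,\qquad\xi_1-\zeta_1=c_1,\qquad\xi_0-\zeta_0=b+b'.$$
Again $\xi$ determines $\zeta$ and then $b$. This proves the row condition and both inclusions. ∎

The unwanted term in Lemma 3 is $Q_0$: localising in position smears the frequency support. An encoded register removes this effect completely.

**Lemma 4.** *Suppose that there is a hierarchical $(L,k)$-encoding of quality $\lambda$, and that $2p\kappa^{-k/2}<1$. Then there is a hierarchical $(L+k,k+1)$-encoding whose squared quality is at least $\lambda^2(1-2p\kappa^{-k/2})$.*

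*Proof.* For every $1\le s\le p$ there is a unit vector $h_s\in\mathcal H_1$, supported on $[s]$, with
$$\|Fh_s\|_1^2\le\frac{3p}{s+1}.\tag{7}$$
To see this, write $s+1=i+j$ with $|i-j|\le1$, and normalise $v=1_{[i]}*1_{[j]}$. The convolution theorem and the Cauchy–Schwarz inequality give $\|Fv\|_1^2\le pij$. Summing the squared entries of this triangular window gives $\|v\|^2\ge ij(i+j)/3$.

On $\mathbb F_p^k\times\mathbb F_p^k$, define the unit vectors
$$f(a,z)=p^{-k/2}h_s^{\otimes k}(z-a),\qquad g(b,\xi)=p^{-k/2}h_t^{\otimes k}(\xi+b).$$
The transform $Ff$ vanishes outside $Q_0=\{(b,\xi):\xi+b=0\}$, and on $Q_0$ it equals $(Fh_s)^{\otimes k}(\xi)$. Crucially,
$$\operatorname{supp}g+Q_0=\operatorname{supp}g .$$
The same computation for $g$, together with (7), gives
$$\|Ff\|_1\|Fg\|_1=\big(\|Fh_s\|_1\|Fh_t\|_1\big)^k\le(p/\kappa)^{k/2}.$$
Lemma 3 with $\tau=0$ and $\varepsilon=p\kappa^{-k/2}$ now provides a $(2k,k+1)$-encoding $(V',W')$ supported on $\operatorname{supp}f$ and $\operatorname{supp}g$. Take it independent of the given encoding $(V,W)$, and form
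$$\big((V\otimes\mathrm{Id})V',\ (W\otimes\mathrm{Id})W'\big).$$
This is an $(L+k,k+1)$-encoding of the required quality.

It remains to check that it is hierarchical. For $y\in\operatorname{supp}V$, let $a(y)$ be the unique column with $V_{y,a(y)}\ne0$. Row $(y,z)$ of $(V\otimes\mathrm{Id})V'$ can be non-zero only if $y\in\operatorname{supp}V$ and $z\in a(y)+[s]^k$. These words form an $s$-tree. Likewise, a non-zero row $(y,\xi)$ of the second matrix has $y\in\operatorname{supp}W$ and $\xi\in-b(y)+[t]^k$, where $W_{y,b(y)}\neq0$. These words form a $t$-tree. ∎

The losses in Lemma 4 are summable in $k$, so it only remains to start the process.

*Proof of Theorem 2.* First let $n=p$ be prime and $s,t<p$. Put $\sigma_K=\sum_{k\ge K}2p\kappa^{-k/2}$. Suppose that $\sigma_K<1$ and that some hierarchical $(\ell,K)$-encoding has quality $\lambda$. Iterating Lemma 4 and using (5) gives
$$\theta_L^2\ge\lambda^2(1-\sigma_K)\tag{8}$$
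for arbitrarily large $L$, and hence for all $L$ by (2).

*Positivity.* Since $\kappa>1$, we can choose $K$ with $\sigma_K<1$. For independent uniform $a,b\in\mathbb F_p^K$, the pair $V=p^{K/2}e_ae_a^*$, $W=p^{K/2}e_be_b^*$ is a hierarchical $(K,K)$-encoding of quality $p^{-K}$. So $\inf_L\theta_L>0$.

*The bound (4).* We may assume $\kappa\ge72$, since otherwise (4) is void for large $C$. As $s<p$, we have $t+1\ge9\kappa$. Set
$$m=\lfloor t/20\rfloor,\qquad w=\lceil p/m\rceil,\qquad j=\lfloor s/w\rfloor .$$
Then $2m+1\le t/8$ and $w\le80p/t$. Using $st\ge9\kappa p/4$, we get $j\ge\kappa/36-1\ge1$.

Let $u=1_{[w]}/w$, and let $v$ be its $j$-fold convolution power. The entries of $v$ sum to one, and at most $jw\le s$ of them are non-zero. Hence $\|v\|^2\ge1/(jw)$. For $m<|\xi|\le p/2$, summing a geometric series gives
$$\sqrt p\,|Fu(\xi)|\le\frac{p}{2w|\xi|}\le\frac12 .$$
The squared norm of $Fv$ on these frequencies is therefore at most $4^{1-j}\|Fu\|^2=4^{1-j}/w$. For $h=v/\|v\|$, it is at most $j4^{1-j}$.

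Choose $K=\lceil\kappa+\log p\rceil$ and $\ell=\lceil(K+1)\log_2p+3\kappa\rceil$. We apply Lemma 3 with $k=K$ to
$$f=h^{\otimes\ell},\qquad g=h_{t-2m}^{\otimes\ell},\qquad Q_0=\{-m,\dots,m\}^\ell .$$
By the Cauchy–Schwarz inequality and (7),
$$\|P_{Q_0}Ff\|_1^2\,\|Fg\|_1^2\le\Big(\frac{3p(2m+1)}{t-2m+1}\Big)^\ell\le(p/2)^\ell .$$
So we may take $\varepsilon=\mathrm e^{-\kappa}$ and $\tau=\ell j4^{1-j}$. The resulting encoding is hierarchical, because its supports lie in Cartesian powers of sets of sizes at most $s$ and $t$. Also $\sigma_K\le4\mathrm e^{-\kappa}$, so (8) gives
$$\theta_L^2\ge1-\ell j4^{1-j}-6\mathrm e^{-\kappa}.$$
This inequality is trivially true if $\tau+2\varepsilon\ge1$. Since $\ell\le C\kappa\log^2p$, it implies (4).

*General $n$.* If $s=n$ or $t=n$, then $\theta_L=1$. Otherwise, let $d$ be the largest divisor of $n$ with $d\le s$, and write $n=dpd'$ with $p$ prime. The isometries $\mathbb C^p\to\mathbb C^n$ given by
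$$\iota e_a=\frac1{\sqrt d}\sum_{i\in[d]}e_{d'(a+pi)},\qquad\iota'e_b=\frac1{\sqrt{d'}}\sum_{i\in[d']}e_{d(b+pi)}$$
satisfy $F_n\iota=\iota'F_p$. Put $s'=\lfloor s/d\rfloor$ and $t'=\lfloor t/d'\rfloor$. The Kronecker powers of $\iota$ and $\iota'$ multiply the sparsity at each level by $d$ and $d'$. Therefore
$$\theta_L(F_n;s,t)\ge\theta_L(F_p;s',t').$$
Maximality of $d$ gives $1\le s'<p$, and we have $(s'+1)(t'+1)\ge9\kappa p$. If $t'\ge p$, the right-hand side equals one. Otherwise the prime case applies, with a parameter at least $\kappa$ and with $p\le n$. ∎

Theorem 2 shows that the HiRIP of a union of two bases depends on the order in which the levels are listed. Let $\Pi$ be the permutation matrix that reverses words.

**Corollary 5.** *Let $p$ be prime and $3\sqrt p-1<s\le p/2$. As $L\to\infty$, the $(2,s,\dots,s)$-HiRIP constant of $[\,\Pi F_p^{\otimes L},\ \mathrm{Id}\,]$ decays exponentially, whereas that of $[\,F_p^{\otimes L},\ \mathrm{Id}\,]$ converges to a number in $(0,1)$.*

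*Proof.* For unitary $U$ we have $\|Ux+y\|^2-\|x\|^2-\|y\|^2=2\operatorname{Re}\langle y,Ux\rangle$. The two constants are therefore $\theta_L^{\rm rev}$ and $\theta_L$, with $t=s$. Tao's principle gives $\theta_1<1$. Now apply Proposition 1, Theorem 2 and (2). ∎

Such an $s$ exists for every prime $p\ge37$. The smallest example is $p=37$, $s=18$.

## III. The optimal rate of decay

We now ask how much decay a small value of $\theta_1$ guarantees.

**Theorem 6.** *Let $\|E\|\le1$ and $r=\min(s,t)\ge2$. Suppose that $\theta_1(E;s,t)\le\theta$, where $0<\theta<1$. Then, for all $L$ and all $\rho>0$,*
$$\theta_L^{1/L}\le\big[\theta^{2\rho}(1+r^\rho\theta^2)\big]^{1/(2+2\rho)}.\tag{9}$$
*In particular,*
$$\theta_L\le(\sqrt2\,\theta^\eta)^L,\qquad\eta=\frac{\log\theta^{-2}}{\log(r\theta^{-2})},\tag{10}$$
*and $\theta_L$ decays exponentially whenever $\theta^2\le1/(4\log r)$.*

The proof combines the flip of Ref. [1] with the classical tensorisation of $\ell_2\to\ell_q$ norms [14]. Łaba and Wang [15] iterate such norms in a related way for Cantor sets.

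*Proof.* Passing to $E^*$ if necessary, assume $t=r$. Put $q=2+2\rho$. For an $s$-sparse unit vector $x$, the $t$ largest entries of $Ex$ have squared norm at most $\theta^2$. Every other entry has squared modulus at most $\theta^2/t$, and $\|Ex\|\le1$. Hence
$$\|Ex\|_q^q\le\theta^q+(\theta^2/t)^\rho=:a^q .$$
Now let $x$ be $(s,\dots,s)$-sparse. With the notation of (3), Minkowski's inequality gives
$$\|E^{\otimes L}x\|_q^2\le a^2\Big(\sum_v\|z_v\|^q\Big)^{2/q}\le a^2\sum_i\|Bx_i\|_q^2 .$$
By induction, $\|E^{\otimes L}x\|_q\le a^L\|x\|$. A $t$-tree has at most $t^L$ elements, so Hölder's inequality yields $\theta_L\le(t^{\rho/q}a)^L$. This is (9).

The choice $r^\rho=\theta^{-2}$ gives (10). For $\rho=1/\log r$, the bracket in (9) is at most $\exp(\mathrm e\theta^2-\log\theta^{-2}/\log r)$. If $\theta^2\le1/(4\log r)$, then $\log\theta^{-2}>1$, and this exponential is less than one. ∎

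For example, if $s=t=n^\alpha$ with $0<\alpha<1$ and $\theta_1\le n^{-(1-\alpha)/2+o(1)}$, then $\theta_L^{1/L}\le n^{-(1-\alpha)^2/2+o(1)}$. The next theorem shows that this loss in the exponent is unavoidable.

**Theorem 7.** *Let $D,s\ge2$ be powers of two, and let $i,j\ge1$ be integers with $s^i=D^j$. There is a real orthogonal matrix $U$ of size $Ds$ such that*
$$D^{-1/2}\le\theta_1(U;s,s)\le CD^{-1/2}\log D,\qquad\theta_{i+j}(U;s,s)\ge D^{-i/2}.$$

*Proof.* Let $H_m$ be the orthogonal Sylvester–Hadamard matrix of size $m$. Its entries are $\pm m^{-1/2}$, its top left entry is positive, and $H_m\otimes H_{m'}=H_{mm'}$. For orthogonal $s\times s$ matrices $O_b$ and $R_a$, define an orthogonal matrix $U$ by its blocks
$$U_{ba}=(H_D)_{ba}\,O_b^TR_a,\qquad a,b\in[D].$$

*One level.* A coordinate $Z$ of a uniform unit vector in $\mathbb R^s$ satisfies $\mathbb E\,\mathrm e^{\mu Z}\le\mathrm e^{\mu^2/(2s)}$. For independent Haar orthogonal matrices $G_a$ and fixed vectors with $\sum_a\|u_a\|^2\|v_a\|^2\le\sigma^2$, it follows that
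$$\mathbb P\Big(\sum_a\langle u_a,G_av_a\rangle>\gamma\sigma\Big)\le\mathrm e^{-s\gamma^2/2}.\tag{11}$$
Take $\gamma^2=8\log(9\mathrm eD)$, which permits a union bound over $(9\mathrm eD)^{2s}$ events. Let $\mathcal N$ be a union of $\frac14$-nets of the unit spheres of all $s$-dimensional coordinate subspaces of $\mathbb R^{Ds}$, with $|\mathcal N|\le(9\mathrm eD)^s$.

Put $v_b(x)=\sum_a(H_D)_{ba}R_ax_a$. Apply (11) with $\sigma=D^{-1/2}$ to $\langle w,v_b(x)\rangle$, for all $b\in[D]$, all $x\in\mathcal N$, and all $w$ in a $\frac14$-net of the sphere of $\mathbb R^s$ of size at most $9^s$. We can thus fix the $R_a$ so that $\|v_b(x)\|\le2\gamma D^{-1/2}$ for all these $b$ and $x$.

Next apply (11) with $\sigma=2\gamma D^{-1/2}$ to
$$\langle y,Ux\rangle=\sum_b\langle O_by_b,v_b(x)\rangle,\qquad x,y\in\mathcal N .$$
Passing from the nets to the spheres costs a factor of two. So we can fix the $O_b$ with $\theta_1\le4\gamma^2D^{-1/2}$.

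Finally, replace $R_0$ by $O_0H_s$. This amounts to applying an orthogonal map to block $0$ of the input, which turns an $s$-sparse vector into a sum of two orthogonal $s$-sparse vectors. Thus $\theta_1$ grows by a factor of at most $\sqrt2$. Now $U_{00}=D^{-1/2}H_s$, which also gives $\theta_1\ge D^{-1/2}$.

*Many levels.* For a unit vector $w\in\mathbb R^s$, define unit vectors in $\mathbb R^D\otimes\mathbb R^{Ds}$ by
$$x=D^{-1/2}\sum_ae_a\otimes(e_a\otimes R_a^Tw),\qquad y=D^{-1/2}\sum_be_b\otimes(e_b\otimes O_b^Tw).$$
They satisfy
$$\langle y,(H_D\otimes U)x\rangle=D^{-1}\sum_{a,b}(H_D)_{ba}^2=1 .$$
Take $j$-fold tensor powers and move the $j$ factors $\mathbb R^D$ to the front. The resulting unit vectors $x',y'$ have correlation one under $H_D^{\otimes j}\otimes U^{\otimes j}$. Moreover,
$$H_D^{\otimes j}=H_s^{\otimes i}=D^{i/2}\,U_{00}^{\otimes i}.$$
We may therefore regard $x'$ and $y'$ as vectors on $i+j$ levels whose first $i$ letters lie in block $0$. Their correlation under $U^{\otimes(i+j)}$ is then $D^{-i/2}$. On their supports, the first $i$ letters determine the block of each later letter. Blocks have $s$ elements, so both vectors are $(s,\dots,s)$-sparse. ∎

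Here $i/(i+j)=\log D/\log(Ds)$ and $\log\theta_1^{-2}=(1+o(1))\log D$. The limit of $\theta_L^{1/L}$ exists by (2). Theorems 6 and 7 therefore show that these matrices satisfy
$$\lim_{L\to\infty}\theta_L^{1/L}=\theta_1^{(1+o(1))\eta}$$
as $D\to\infty$ with $i/j$ fixed, where $\eta$ is evaluated at $\theta=\theta_1$. Every rational number in $(0,1)$ occurs as the limit of $\eta$.

The case $D=s$, $i=j=1$ gives $\theta_2\ge c\,\theta_1^2\sqrt s/\log^2s$. Up to logarithms, a loss of $\sqrt s$ does occur for two levels. The dependence of $\eta$ on the sparsity is analogous to the dependence on the answer size in Raz's parallel repetition theorem, which Feige and Verbitsky showed to be necessary [16].

## IV. Conclusions

Unlike the restricted isometry bounds of Ref. [1], restricted orthogonality does not multiply under Kronecker products when signal and measurement share the same order of levels. In the worst case, each level contributes only the power $\eta$ of the single-level constant. For the Fourier matrix, decay stops altogether once $st$ exceeds a constant multiple of $n$. Where the design of a system allows it, giving two interfering signals opposite hierarchies restores exact multiplicativity.

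We have not determined the exact Fourier threshold between $st=n$ and $(s+1)(t+1)=9n$, nor whether the factor $\log^2n$ in (4) is needed. It also remains open whether an absolute constant can replace $1/(4\log r)$ in Theorem 6.
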